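# Reading the Gates from the Outputs: Learning generic deep ReLU networks from noiseless examples in polynomial time

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning a ReLU network is cryptographically hard in the worst case, even from noiseless examples. Whether typical deep networks are easier is a basic question. For randomly initialised ReLU networks with two or more hidden layers, the best general guarantee known to us has a running time whose exponent grows polynomially with the inverse error.

We prove that generic ReLU networks can be learnt in time polynomial in their number of paths, and hence in polynomial time at every fixed depth. The result covers random initialisation and arbitrary weights with an exponentially small random perturbation. It holds for every distribution on inputs of finite precision. It also holds for Gaussian and other continuous inputs when the weights are stored with sufficiently many, but polynomially many, bits. The guarantee applies to inputs that have an active path, and we show that this restriction is necessary under lattice assumptions. The proof writes the output as an inner product of an integer *neural path feature* and a generic *neural path value*. Lattice reduction recovers the features from the outputs up to an unknown linear map, and a semidefinite program then learns to predict them. The algorithm needs labels accurate to polynomially many bits and does not tolerate ordinary noise.

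## 1 Introduction

Every ReLU in a deep neural network (DNN) acts as a gate. Lakshminarayanan and Singh [1] collected the states of the gates in a *neural path feature* (NPF) and the weights in a *neural path value* (NPV), whose inner product is the output. Their experiments indicate that the gates carry nearly everything that a trained network knows. There is a computational counterpart to this observation. Given the NPF map of a target network, learning the target is linear regression. So the difficulty of learning a DNN lies in its gates, which a learner never observes.

| | |
|---|---|
| Goal | *To decide whether the gates of a typical DNN can be learnt efficiently from examples.* |
| Claim I (Section 3) | *The outputs of a generic DNN reveal its NPFs up to a linear map.* |
| Claim II (Sections 4, 5) | *This suffices to learn the DNN in time polynomial in its number of paths.* |

**Notation:** We write $[n]=\{1,\dots,n\}$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\rho_{\min}$ is the least eigenvalue. A real number $z$ is *given to $N$ bits* if we have an integer $Z$ with $|Z-2^Nz|\le1$. Every "poly" denotes a universal polynomial, whose degree does not depend on the depth. The parameters $\sigma,\delta,\varepsilon,\alpha$ lie in $(0,1)$.

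### 1.1 Background: Worst-Case, Smoothed and Random Networks

**Prior works** show that learning is hard in the worst case. Intersections of halfspaces are hard to learn under lattice assumptions [2]. Networks with two hidden layers are hard even with Gaussian inputs and no noise [3]. For networks with a nonlinearity at the output, hardness persists for random weights [4] and for randomly perturbed weights [5].

On the positive side, perturbed networks with one hidden layer are learnable in polynomial time under Gaussian inputs [6]. Deeper networks are learnable under Gaussian inputs in time exponential in their size [7]. Randomly initialised ReLU networks of fixed depth are learnable to error $\varepsilon$ in time $(\text{size})^{\mathrm{poly}(1/\varepsilon)}$ [8].

**Open Question:** Can random or perturbed ReLU networks with several hidden layers be learnt from examples in time polynomial in both their size and $1/\varepsilon$?

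### 1.2 Our Contributions

We answer the question affirmatively for noiseless examples. To our knowledge, this is the first fully polynomial guarantee for random fully connected ReLU networks of every fixed depth and width. The argument has three steps.

- **From outputs to features.** For integer inputs the NPFs are integer vectors, while the coordinates of a generic NPV satisfy no small integer relation. Small integer relations among outputs are therefore exactly the small integer relations among NPFs, and lattice reduction finds them (Theorem 3.1).

- **From features to gates.** An NPF contains only products of gates along whole paths, and we know it only in an unknown basis. We construct an explicit lift in which every individual gate is an unknown linear function (Lemma 3.2).

- **From gates to predictions.** We do not identify these linear functions. We predict by maximising a learnt score over signed combinations of past examples, subject to a semidefinite constraint. For one unknown choice of score this relaxation is exact. Every mistake either enlarges a linear span or gives a cutting plane for that score (Proposition 4.1).

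## 2 Neural Path Feature and Value: Integer Features, Generic Values

### 2.1 Paths and Network Output

We use the model of [1]. The network is fully connected, with $d_{\rm in}$ inputs, $d-1\ge1$ hidden layers of width $w\ge2$, one linear output and weights $\Theta$. Biases are treated in Corollary 5.1. On input $x$, unit $j$ of layer $l$ has pre-activation $q_x(j,l)$ and gate $G_x(j,l)=\mathbb 1\{q_x(j,l)>0\}$.

A path $p=(i,\pi)$ consists of an input node $i$ and hidden units $\pi=(j_1,\dots,j_{d-1})$. There are
$$P=d_{\rm in}w^{d-1}$$
paths. Both $d$ and the number of gates are at most $P$, and there are at most $dP$ weights.

**Definition 2.1** ([1]). The activity of $\pi$ is $A(x,\pi)=\prod_lG_x(j_l,l)$. The NPF is $\phi_x(i,\pi)=x(i)A(x,\pi)$. The NPV coordinate $v(p)$ is the product of the weights on $p$.

Expanding the layers gives
$$\hat y_\Theta(x)=\langle\phi_x,v\rangle. \tag{1}$$

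**Definition 2.2.** An input is *live* if it has an active path, or equivalently if $\phi_x\ne0$. Otherwise it is *dead*.

**Remark:** An input is dead precisely when it switches off an entire layer.

Unless stated otherwise, inputs belong to
$$\mathcal X=\{x\in\mathbb Z^{d_{\rm in}}:\|x\|_\infty\le2^b\},\qquad b\ge1 .$$
By homogeneity, this covers all fixed-point data.

### 2.2 Generic Networks

**Definition 2.3.** Let $b,T\ge1$ be integers. A vector $v\in\mathbb R^n$ is *$(b,T)$-spread* if
$$|\langle a,v\rangle|\ge2^{-T}\quad\text{for all }a\in\mathbb Z^n\text{ with }0<\|a\|_\infty\le2^{4n(n+b)} .$$
The network is *$(b,T)$-generic* if its NPV is $(b,T)$-spread and every weight has magnitude at most $2^{T/d}$.

**Definition 2.4.** Random weights are *$\sigma$-smooth* if they are independent, and each has density at most $1/\sigma$ and expected magnitude at most $1/\sigma$.

**Lemma 2.1.** There is a $T_0=\mathrm{poly}(P,b,\log\frac1{\sigma\delta})$ such that, with probability at least $1-\delta$, $\sigma$-smooth weights have magnitude at most $2dP/(\sigma\delta)$ and are $(b,T)$-generic for all $T\ge T_0$.

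**Remark:** The dependence on $\sigma$ is logarithmic, so exponentially small perturbations suffice. Weights of the form $\pm\sigma$, as in the kernel theorem of [1], are not generic.

## 3 Reading the Gates from the Outputs

### 3.1 Recovering NPFs up to a Linear Map

**Lemma 3.1.** Let $v\in\mathbb R^n$ be $(b,T)$-spread. Let $f_1,\dots,f_{r+1}\in\mathbb Z^n$ have entries of magnitude at most $2^b$, with $f_1,\dots,f_r$ linearly independent. Suppose that only the numbers $\langle f_i,v\rangle$ are given, to $N>4n(n+b)+T$ bits. In polynomial time one can decide whether $f_{r+1}\in\operatorname{span}(f_1,\dots,f_r)$ and, if so, compute its coefficients exactly.

**Definition 3.1.** A *basis* $B$ is a list of inputs with linearly independent NPFs. These NPFs are the columns of $\Phi_B$. Let $\mathcal X_B$ be the set of live inputs with $\phi_x\in\operatorname{range}\Phi_B$. Whenever $\phi_x$ is in this range, define its *coordinates* $c_x$ by $\phi_x=\Phi_Bc_x$.

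**Theorem 3.1.** Suppose the outputs of a $(b,T)$-generic network on a dataset in $\mathcal X$ are given to $4P(P+b)+T+1$ bits. In polynomial time one can find a basis $B$ within the dataset that spans all its NPFs, together with the coordinates of every example.

**Remark:** This is Claim I. The matrix $\Phi_B$ remains unknown, but the coordinates determine the range of the neural path kernel matrix $(\langle\phi_{x_s},\phi_{x_{s'}}\rangle)_{s,s'}$. That range is thus computable from the labels alone.

### 3.2 Gates as Linear Functions

**Definition 3.2.** A *gate monomial* $m(x)$ is a product of gates, at most one from each layer. The empty product is $1$. The *lift* of $x\in\mathcal X_B$ is
$$u_x=\left(1,\ \frac{x\otimes c_x\otimes c_x\otimes c_x}{\|x\|^2\|c_x\|^2}\right).$$

**Lemma 3.2.** For every basis $B$ and gate monomial $m$, there is a vector $\ell_m$ with $\|\ell_m\|\le2^{\mathrm{poly}(P,b)}$ such that $m(x)=\langle\ell_m,u_x\rangle$ for all $x\in\mathcal X_B$.

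**Remark:** Liveness is used here. To test a gate, reroute an active path through it and ask whether the path is still active.

## 4 Learning the Gates without Identifying Them

The learner can compute $u_x$ only after seeing the label of $x$. We now show how to predict beforehand. Throughout this section the network is $(b,T)$-generic.

### 4.1 A Score for Gate Patterns

Let $q_x(j,l\mid x')$ be the pre-activation obtained by passing $x$ through the weights $\Theta$ while using the gates of $x'$. This is a deep gated network in the sense of [1], with different inputs for its two halves. Put
$$C=P2^{b+T},\qquad\gamma=2^{-2T-1},\qquad\lambda=4wC/\gamma .$$

**Definition 4.1.** The *score* of the gates of $x'$ for the input $x$ is
$$\Psi(x,x')=\sum_{l=1}^{d-1}\lambda^{d-1-l}\sum_{j=1}^wG_{x'}(j,l)\,\big(q_x(j,l\mid x')-\gamma\big).$$

**Remark:** The score rewards opening a gate exactly when its pre-activation is positive. Earlier layers take priority over later ones.

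**Lemma 4.1.**

(i) If $x\in\mathcal X$ and $q_x(j,l)>0$, then $q_x(j,l)\ge2\gamma$.

(ii) For every basis $B$, there is a vector $\beta^*$ with $\|\beta^*\|\le2^{\mathrm{poly}(P,b,T)}$ such that
$$\Psi(x,x')=\langle\beta^*,(1,x)\otimes u_{x'}\rangle\quad\text{for all }x\in\mathcal X,\ x'\in\mathcal X_B .$$

### 4.2 The Prediction Rule

Put $\omega_x=(u_x\otimes u_x,\ x\otimes u_x)$. A *memory* is a set $\mathcal S\subset\mathcal X_B$ whose vectors $\omega_x$ are linearly independent.

Fix a power of two $R=2^{\mathrm{poly}(P,b,T)}\ge128$ that bounds the following, for every basis, memory and $x\in\mathcal X_B$:

- the numbers $C$, $1/\gamma$, $\lambda^d$, $\|\ell_m\|$, $\|\beta^*\|+1$, $\|(1,x)\|$, $\|u_x\|$ and $\dim\omega_x$;
- the magnitudes of the coefficients of $\omega_x$, whenever it lies in the span of the memory.

Such an $R$ exists by Lemmas 3.2 and 4.1 and by Cramer's rule, which shows that $c_x$, $\omega_x$ and these coefficients have polynomial bit length. Set
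$$\eta=R^{-8},\qquad N=\max\{4P(P+b)+T+2,\ 8\log_2R\}.$$
The learner receives $N$-bit labels $\tilde y(x)$, so that $|\tilde y(x)-\hat y_\Theta(x)|\le2^{-N}$.

For $\mu\in\mathbb R^{\mathcal S}$ with $\sum_{x'}\mu(x')=1$ and $\|\mu\|_\infty\le R$, write
$$\tilde{\mathbb E}[g(X)]=\sum_{x'\in\mathcal S}\mu(x')g(x').$$
The entries of $\mu$ may be negative. The *defect* of $\mu$ at $x$ is the convex function
$$\operatorname{def}_x(\mu)=\max\Big\{-\rho_{\min}\big(\tilde{\mathbb E}[u_Xu_X^\top]\big),\ \big\|\tilde{\mathbb E}[(X-x)\otimes u_X]\big\|\Big\}.$$

**Definition 4.2 (Prediction).** Given $x$ and a guess $\beta$ for $\beta^*$, compute an upper bound $U$ on $|\langle\beta,(1,x)\otimes\tilde{\mathbb E}[u_X]\rangle|$ over all admissible $\mu$. Maximise the concave function
$$\langle\beta,(1,x)\otimes\tilde{\mathbb E}[u_X]\rangle-\frac{1+2U}{\eta}\operatorname{def}_x(\mu) \tag{2}$$
to within $\eta$, and predict $h(x)=\tilde{\mathbb E}[\tilde y(X)]$. If $x=0$ or $\mathcal S$ is empty, predict $0$.

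**Proposition 4.1.** Suppose that $x\in\mathcal X_B$, that $\omega_x$ lies in the span of the memory, and that $|h(x)-\hat y_\Theta(x)|\ge1/R$. Then
$$z=(1,x)\otimes\big(u_x-\tilde{\mathbb E}[u_X]\big)$$
satisfies $\langle\beta'-\beta,z\rangle>0$ for every $\beta'$ within distance $\eta$ of $\beta^*$.

### 4.3 The Learner

The learner keeps a basis $B$, a memory $\mathcal S$, and an ellipsoid with centre $\beta$. Initially $B$ and $\mathcal S$ are empty and the ellipsoid is the ball of radius $R$ about the origin.

On input $x$ it predicts $h(x)$ and receives $\tilde y(x)$. It does nothing if $|\tilde y(x)|<2^{-T-1}$ or $|h(x)-\tilde y(x)|\le2^{-T-1}$. Otherwise it performs the first applicable *update*, using Lemma 3.1 to test the first condition and to compute $c_x$.

1. If $\phi_x\notin\operatorname{range}\Phi_B$, append $x$ to $B$, empty the memory, and restart the ellipsoid in the new dimension.
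2. If $\omega_x$ is outside the span of the memory, add $x$ to $\mathcal S$.
3. Otherwise, cut the ellipsoid with the vector $z$ of Proposition 4.1.

## 5 Learning Generic Networks: Role of Active Sub-Networks

**Theorem 5.1.** There is a $Q=\mathrm{poly}(P,b,T)$ such that the following holds for every $(b,T)$-generic network, with labels given to $N\le Q$ bits.

(i) On every sequence of inputs from $\mathcal X$, the learner uses time at most $Q$ per round. In at most $Q$ rounds is the input live and the prediction wrong by more than $2^{-T}$.

(ii) For every distribution on $\mathcal X$, a sample of size $O(\frac Q\varepsilon\log\frac Q\delta)$ suffices to compute, in polynomial time and with probability at least $1-\delta$, a polynomial-time predictor $h$ with
$$\Pr\big[x\text{ is live and }|h(x)-\hat y_\Theta(x)|>2^{-T}\big]\le\varepsilon .$$

For one hidden layer, both statements hold without the restriction to live inputs.

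We say that a network is *$(\varepsilon,\alpha)$-learnt* if the learner returns a polynomial-time predictor $h$ with
$$\Pr\big[x\text{ is live and }|h(x)-\hat y_\Theta(x)|>\alpha\big]\le\varepsilon .$$

**Theorem 5.2 (Arbitrary distributions on digital inputs).** Let the weights be $\sigma$-smooth. With probability at least $1-\delta$ over the weights, the following holds for all distributions on $\mathcal X$ simultaneously. The network is $(\varepsilon,\alpha)$-learnt with probability at least $1-\delta$, using time, examples and label precision
$$\mathrm{poly}\Big(P,\ b,\ \frac1\varepsilon,\ \log\frac1{\sigma\delta\alpha}\Big).$$

**Theorem 5.3 (Continuous inputs).** Let $x\in\mathbb R^{d_{\rm in}}$ satisfy $\mathbb E\|x\|\le1/\sigma$, and let $\langle a,x\rangle$ have density at most $1/\sigma$ for every unit vector $a$. There is a $k_0=\mathrm{poly}(P,\log\frac1{\sigma\delta\varepsilon\alpha})$ with the following property. Round $\sigma$-smooth weights to multiples of $2^{-k}$, where $k\ge k_0$. With probability at least $1-\delta$, the rounded network is $(\varepsilon,\alpha)$-learnt from the binary expansions of its examples in time
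$$\mathrm{poly}\Big(P,\ k,\ \frac1\varepsilon,\ \log\frac1{\sigma\delta\alpha}\Big).$$

In the two main applications, dead inputs are rare or absent.

**Corollary 5.1.**

(i) *Random initialisation.* Let the weights be independent $\mathcal N(0,2/\text{fan-in})$, and fix a distribution on $\mathcal X$. In time $\mathrm{poly}(P,b,\frac1\varepsilon,\log\frac1{\delta\alpha})$ one obtains, with probability at least $1-3\delta$, a predictor with
$$\Pr\big[|h(x)-\hat y_\Theta(x)|>\alpha\big]\le\varepsilon+d\,2^{-w}/\delta .$$
The same error bound holds for standard Gaussian inputs, with the rounding and running time of Theorem 5.3.

(ii) *Arbitrary networks.* Let $f$ be any ReLU network with biases, of depth $d$ and width $w-1$, with parameters bounded by $W\ge1$. Implement the biases by a constant input $x(1)=1$ and one unit per hidden layer that copies it. Add independent uniform noise on $[-\rho,\rho]$ to every weight, where
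$$\rho=\frac{\alpha}{2dP2^b(W+1)^d}.$$
For every distribution, examples labelled by the perturbed network give a predictor with $\Pr[|h(x)-f(x)|>\alpha]\le\varepsilon$. The success probability is at least $1-2\delta$, and the time is $\mathrm{poly}(P,b,\frac1\varepsilon,\log\frac W{\delta\alpha})$.

In general the restriction to live inputs cannot be removed. The next statement adapts the masking idea of [5].

**Proposition 5.1.** If Theorem 5.2 held for $d=3$ without the restriction to live inputs, then intersections of polynomially many halfspaces on the hypercube would be learnable in polynomial time under every distribution. By [2], this would break lattice-based cryptosystems.

- **Active sub-networks.** Theorems 5.1–5.3 establish Claim II. In a generic network, a single active path exposes all the gates. A layer that is completely off can hide enough information to make learning hard.

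- **Fixed gates do not suffice.** Every parity is computed by a small ReLU network, so Corollary 5.1(ii) covers uniform approximations of all parities. Exponentially many parities are orthonormal. By Bessel's inequality, a fixed NPF map with polynomially many paths captures, on average, an exponentially small part of their energy.

- **Precision.** The learner exploits the low-order bits of the labels. If label errors may exceed the effect of the perturbation in Corollary 5.1(ii), then the labels of $f$ itself are admissible, and worst-case hardness returns.

- **Limitations.** The polynomial has large degree, and $P$ is exponential in the depth. The predictor is not a network of the original architecture. We prove nothing about gradient descent or shared weights, or about the case in which both weights and inputs have infinite precision.

## 6 Related Work

**Gates and paths:** We use the decomposition (1) in the form given in [1]. Related path expansions appear in [9, 10]. Networks with fixed gates are studied in [11, 12]. Our use of (1) is arithmetic: one factor is integral and the other is generic.

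**Learning deep networks:** The closest result is that of Daniely, Srebro and Vardi [8]. Their method uses polynomial approximation and does not need high-precision labels. For noiseless labels, we replace their exponent $\mathrm{poly}(1/\varepsilon)$ by $O(d)$, allow perturbations of arbitrary weights, and allow the input distribution to depend on the weights. The lower bounds of [4, 5] use an output nonlinearity that hides the gates, so they are consistent with our theorems. Recent positive results for deep targets assume hierarchical structure [13, 14]. Model extraction algorithms [15, 16] choose their own queries, whereas our learner is passive.

**Lattice methods:** Lemma 3.1 is the standard use of lattice reduction [17] for finding integer relations. Recovering a hidden integer matrix from its relations is the orthogonal lattice idea of Nguyen and Stern [18]. Coron and Gini [19] then recover random binary vectors using the equations $g^2=g$. Their problem has also been connected to gradient inversion in federated learning [20]. Our gates can be arbitrarily dependent, and we must predict them on new inputs. Lattice methods were used to learn single neurons in [21]. Recovering a discrete linear function from one continuous example, as we do in Theorem 5.3, is an idea of Gamarnik and Zadik [22].

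**Other works:** Learning by ellipsoid cuts is due to Maass and Turán [23], and learning a score from incorrect maximisers follows Collins [24]. The functional $\tilde{\mathbb E}$ is a sum-of-squares pseudo-expectation. Building such relaxations from samples appears in [25, 26].

## 7 Conclusion

The exact outputs of a generic ReLU network determine its neural path features up to a linear map. At fixed depth, this is enough to learn the network on its live inputs in polynomial time. Two questions remain open: whether the dependence on depth can be made polynomial, and whether randomly initialised networks remain learnable in polynomial time under inverse-polynomial label noise.

## 8 Broader Impact

High-precision outputs can disclose the internal states of a model to a passive observer. The precision and computation that our algorithm needs are far beyond those of deployed systems, so it is not a practical attack.

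## References

1. C. Lakshminarayanan, A. V. Singh. Neural path features and neural path kernel: Understanding the role of gates in deep learning. NeurIPS 2020.
2. A. Klivans, A. Sherstov. Cryptographic hardness for learning intersections of halfspaces. JCSS, 2009.
3. S. Chen, A. Gollakota, A. Klivans, R. Meka. Hardness of noise-free learning for two-hidden-layer neural networks. NeurIPS 2022.
4. A. Daniely, G. Vardi. Hardness of learning neural networks with natural weights. NeurIPS 2020.
5. A. Daniely, N. Srebro, G. Vardi. Computational complexity of learning neural networks: Smoothness and degeneracy. NeurIPS 2023.
6. P. Awasthi, A. Tang, A. Vijayaraghavan. Efficient algorithms for learning depth-2 neural networks with general ReLU activations. NeurIPS 2021.
7. S. Chen, A. Klivans, R. Meka. Learning deep ReLU networks is fixed-parameter tractable. FOCS 2021.
8. A. Daniely, N. Srebro, G. Vardi. Most neural networks are almost learnable. NeurIPS 2023.
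9. B. Neyshabur, R. Salakhutdinov, N. Srebro. Path-SGD: Path-normalized optimization in deep neural networks. NeurIPS 2015.
10. A. Gonon, N. Brisebarre, E. Riccietti, R. Gribonval. A path-norm toolkit for modern networks. ICLR 2024.
11. J. Fiat, E. Malach, S. Shalev-Shwartz. Decoupling gating from linearity. arXiv:1906.05032.
12. R. V. Dwaraknath, T. Ergen, M. Pilanci. Fixing the NTK: From neural network linearizations to exact convex programs. arXiv:2309.15096.
13. A. Daniely. Deep networks learn deep hierarchical models. arXiv:2601.00455.
14. Y. Ren, Y. Dandi, F. Krzakala, J. D. Lee. Provable learning of random hierarchy models and hierarchical shallow-to-deep chaining. arXiv:2601.19756.
15. N. Carlini, M. Jagielski, I. Mironov. Cryptanalytic extraction of neural network models. CRYPTO 2020.
16. A. Daniely, E. Granot. An exact poly-time membership-queries algorithm for extracting a three-layer ReLU network. ICLR 2023.
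17. A. K. Lenstra, H. W. Lenstra, L. Lovász. Factoring polynomials with rational coefficients. Math. Ann., 1982.
18. P. Nguyen, J. Stern. The hardness of the hidden subset sum problem and its cryptographic implications. CRYPTO 1999.
19. J.-S. Coron, A. Gini. A polynomial-time algorithm for solving the hidden subset sum problem. CRYPTO 2020.
20. Q. Li et al. Perfect gradient inversion in federated learning: A new paradigm from the hidden subset sum problem. Preprint, 2024.
21. M. J. Song, I. Zadik, J. Bruna. On the cryptographic hardness of learning single periodic neurons. NeurIPS 2021.
22. D. Gamarnik, I. Zadik. High dimensional linear regression using lattice basis reduction. NeurIPS 2018.
23. W. Maass, G. Turán. How fast can a threshold gate learn? In *Computational Learning Theory and Natural Learning Systems*, 1994.
24. M. Collins. Discriminative training methods for hidden Markov models. EMNLP 2002.
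25. D. Cifuentes, P. Parrilo. Sampling algebraic varieties for sum of squares programs. SIAM J. Optim., 2017.
26. B. Juba. Polynomial-time probabilistic reasoning with partial observations via implicit learning in probability logics. AAAI 2019.
27. M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

# Appendix

## A Standard Algorithmic Facts

**(F1)** [17] Given a basis of an integer lattice of rank $m$, one can find in polynomial time a nonzero lattice vector at most $2^{(m-1)/2}$ times as long as the shortest one.

**(F2)** [27, Chapter 4] Consider a concave Lipschitz function that can be evaluated to any precision in polynomial time. It can be maximised over a rational polytope, to additive error $\eta$, in time polynomial in the input size, $\log(1/\eta)$ and the logarithm of its Lipschitz constant.

**(F3)** [23; 27, Chapter 3] Suppose an unknown ball of radius $\eta$ lies in the ball of radius $R$ about the origin of $\mathbb R^n$. The ellipsoid method proposes rational centres $\beta$. A *cut* is a rational vector $z$ with $\langle\beta'-\beta,z\rangle>0$ for all $\beta'$ in the unknown ball. The number of possible cuts and the bit lengths of the centres are $\mathrm{poly}(n,\log(R/\eta))$. Each step takes polynomial time.

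## B Proofs of Technical Results

**Proof of Lemma 2.1.** Fix a nonzero $a\in\mathbb Z^P$ and a path $p$ with $a(p)\ne0$. Let $\theta_1,\dots,\theta_d$ be the weights on $p$, and put
$$g_l=\partial_{\theta_{l+1}}\cdots\partial_{\theta_d}\langle a,v\rangle .$$
Then $g_0=a(p)$ and $g_d=\langle a,v\rangle$. By multilinearity, $g_l=\theta_lg_{l-1}+r_l$, where neither $g_{l-1}$ nor $r_l$ involves $\theta_l$. Conditioning on all other weights gives
$$\Pr\big[|g_l|<\tau|g_{l-1}|\big]\le2\tau/\sigma\qquad(\tau>0).$$
Since $|g_0|\ge1$, it follows that $\Pr[|\langle a,v\rangle|<\tau^d]\le2d\tau/\sigma$.

Put $M=4P(P+b)$. There are at most $2^{(M+2)P}$ vectors with $\|a\|_\infty\le2^M$. For $\tau=\sigma\delta2^{-(M+2)P}/(4d)$, all the nonzero ones satisfy $|\langle a,v\rangle|\ge\tau^d$, except with probability $\delta/2$. By Markov's inequality, all weights have magnitude at most $2dP/(\sigma\delta)$, except with probability $\delta/2$. It suffices to take
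$$T_0=d\Big\lceil(M+2)P+\log_2\frac{4dP}{\sigma\delta}\Big\rceil.\qquad\square$$

**Proof of Lemma 3.1.** Note that $r\le n$. Put
$$M=4n(n+b),\qquad H=(n2^b)^n,\qquad H'=2^{n+1}(n+1)H .$$
Then $(n+2)H'\le2^b(n+1)H'\le2^M$.

Let $Z_i$ be the given integers, so $|Z_i-2^N\langle f_i,v\rangle|\le1$. Apply (F1) to the lattice
$$\Big\{\Big(t,\ \sum_it_iZ_i\Big):t\in\mathbb Z^{r+1}\Big\}.$$

Suppose $f_{r+1}$ is in the span. Cramer's rule gives a nonzero integer vector $t$ with $\sum_it_if_i=0$ and $\|t\|_\infty\le H$. For this vector, $|\sum_it_iZ_i|\le\|t\|_1$. Its lattice vector has length at most $2(n+1)H$, so (F1) returns a vector of length at most $H'$.

Conversely, suppose $t\ne0$ gives a lattice vector of length at most $H'$, and put $a=\sum_it_if_i$. Then
$$\|a\|_\infty\le2^b(n+1)H'\le2^M,\qquad2^N|\langle a,v\rangle|\le H'+\|t\|_1\le2^M .$$
Thus $|\langle a,v\rangle|<2^{-T}$, and spreadness forces $a=0$. Independence gives $t_{r+1}\ne0$. Hence $f_{r+1}$ is in the span, with coefficients $-t_i/t_{r+1}$.

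Comparing the length of the returned vector with $H'$ therefore decides the question. $\square$

**Proof of Theorem 3.1.** Process the examples in order. By (1), Lemma 3.1 applies to the NPFs of the current basis and of the next example. Either append the example to the basis or record its coordinates. $\square$

**Proof of Lemma 3.2.** Let $\pi[m]$ be obtained from $\pi$ by replacing its unit, in each layer where $m$ has a gate, by the unit of that gate. For $p=(i',\pi)$ we have
$$m(x)\,\phi_x(p)=A(x,\pi[m])\,\phi_x(p).$$
Indeed, both sides vanish if $\pi$ is inactive. If $\pi$ is active, all gates of $\pi[m]$ outside $m$ are on. We also have
$$\|x\|^2A(x,\pi)=\sum_ix(i)\,\phi_x(i,\pi). \tag{3}$$

Let $J=(\Phi_B^+)^\top\Phi_B^+$, where $\Phi_B^+$ is the pseudoinverse. Then $\|c_x\|^2=\phi_x^\top J\phi_x$ on $\mathcal X_B$. Combining these identities gives
$$\|x\|^2\|c_x\|^2m(x)=\sum_{p'}\ \sum_{p=(i',\pi)}\ \sum_iJ(p',p)\,x(i)\,\phi_x(p')\,\phi_x(p)\,\phi_x(i,\pi[m]).$$
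Substitute $\phi_x=\Phi_Bc_x$. The right side becomes a linear function of $x\otimes c_x^{\otimes3}$, whose coefficient vector has norm at most $P^3\|J\|\|\Phi_B\|^3$. Since $x$ is live, we may divide by $\|x\|^2\|c_x\|^2$.

Finally, $\|\Phi_B\|\le P2^b$ and $\det(\Phi_B^\top\Phi_B)$ is a positive integer. Therefore
$$\|J\|=1/\rho_{\min}(\Phi_B^\top\Phi_B)\le(P2^b)^{2P}.\qquad\square$$

**Proof of Lemma 4.1.** Every product of at most $d$ weights has magnitude at most $2^T$.

(i) Fix a route from unit $(j,l)$ to the output, and let $t$ be the product of its weights. Then $t\,q_x(j,l)=\langle a,v\rangle$ for the following integer vector $a$. On a path that starts at $i$, reaches $(j,l)$ and then follows the route, its entry is $x(i)$ times the gates before layer $l$. Its other entries are zero. We have $\|a\|_\infty\le2^b$, and $a\neq0$ because $q_x(j,l)\ne0$. Hence $2^Tq_x(j,l)\ge2^{-T}$.

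(ii) The quantity $q_x(j,l\mid x')$ is a sum over at most $P$ partial paths. Each term is the product of a coordinate of $x$, some weights, and a gate monomial of $x'$ in layers before $l$. Multiplying such a monomial by $G_{x'}(j,l)$ gives another gate monomial. Thus
$$\Psi(x,x')=\sum_m\langle t_m,(1,x)\rangle\,m(x'),\qquad\sum_m\|t_m\|_1\le d\lambda^dw(P2^T+1).$$
Take $\beta^*=\sum_mt_m\otimes\ell_m$ and apply Lemma 3.2. $\square$

### B.1 Proof of Proposition 4.1

**Step 1: The computed solution is nearly feasible.** Write $\omega_x=\sum_{x'\in\mathcal S}\mu^*(x')\omega_{x'}$. The first coordinate of every lift is $1$, so the entries of $\mu^*$ sum to $1$. Also $\|\mu^*\|_\infty\le R$.

Under $\mu^*$, the averages of $u_X$, $u_Xu_X^\top$ and $X\otimes u_X$ equal their values at $x$. In particular, $\operatorname{def}_x(\mu^*)=0$. Comparing the computed $\mu$ with $\mu^*$ in (2) gives
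$$\langle\beta,z\rangle+\frac{1+2U}\eta\operatorname{def}_x(\mu)\le\eta .$$
The defect is nonnegative and $|\langle\beta,z\rangle|\le2U$. Hence
$$\langle\beta,z\rangle\le\eta,\qquad\operatorname{def}_x(\mu)\le\eta. \tag{4}$$

**Step 2: Gate disagreements behave like probabilities.** Put $\xi=16R^2\eta$. Suppose $g$ takes values in $\{0,1\}$ and is a signed sum of at most four gate monomials. By Lemma 3.2, $g(X)=\langle\ell,u_X\rangle$ on $\mathcal S$ for some $\|\ell\|\le4R$. By (4),
$$\tilde{\mathbb E}[g]=\tilde{\mathbb E}[g^2]=\ell^\top\tilde{\mathbb E}[u_Xu_X^\top]\ell\ge-\xi. \tag{5}$$

Define
$$\Delta_{j,l}(X)=|G_X(j,l)-G_x(j,l)|,\qquad e_{j,l}=\tilde{\mathbb E}[\Delta_{j,l}]+2\xi,$$
and put $E_l=\sum_je_{j,l}$ and $E=\sum_lE_l$. Since $x$ is fixed, $\Delta_{j,l}$ is either $G_X(j,l)$ or $1-G_X(j,l)$. Thus $e_{j,l}\ge\xi$ by (5).

Let $m$ be a gate monomial with no gate in layer $l$. Applying (5) to $\Delta_{j,l}m$ and to $\Delta_{j,l}(1-m)$ gives
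$$\big|\tilde{\mathbb E}[\Delta_{j,l}\,m]\big|\le e_{j,l}. \tag{6}$$

For a gate monomial $m=g_1\cdots g_r$, telescoping gives
$$m(X)-m(x)=\sum_{t=1}^r\Big(\prod_{s<t}g_s(X)\Big)\big(g_t(X)-g_t(x)\big)\Big(\prod_{s>t}g_s(x)\Big).$$
The middle factor is a disagreement indicator times a sign that depends only on $x$. The last factor is a constant in $\{0,1\}$. If $m'$ is a gate monomial sharing no layer with $m$, then (6) yields
$$\big|\tilde{\mathbb E}\big[m'(X)\,(m(X)-m(x))\big]\big|\le\sum_{l\text{ a layer of }m}E_l. \tag{7}$$

**Step 3: A wrong prediction implies disagreement.** For each path $(i,\pi)$,
$$\tilde{\mathbb E}[\phi_X(i,\pi)]-\phi_x(i,\pi)=\tilde{\mathbb E}\big[(X(i)-x(i))A(X,\pi)\big]+x(i)\,\tilde{\mathbb E}\big[A(X,\pi)-A(x,\pi)\big].$$
The first term has magnitude at most $R\eta$, by Lemma 3.2 and (4). The second has magnitude at most $2^bE$, by (7).

We have $\|v\|_1\le P2^T$ and $C\le R$. The label errors contribute at most $\|\mu\|_12^{-N}\le R^2\eta$. By (1),
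$$\frac1R\le|h(x)-\hat y_\Theta(x)|\le RE+2R^2\eta .$$
Therefore
$$E\ge\tfrac12R^{-2}. \tag{8}$$

**Step 4: Disagreement lowers the true score.** Fix a unit $(j,l)$ and abbreviate
$$G=G_x(j,l),\quad G'=G_X(j,l),\quad q=q_x(j,l),\quad q'=q_x(j,l\mid X).$$
Apart from the factor $\lambda^{d-1-l}$, its contribution to $\Psi(x,x)-\Psi(x,X)$ is
$$(G-G')(q-\gamma)+G'(q-q')=\Delta_{j,l}\,|q-\gamma|+G'(q-q').$$
Here we used Lemma 4.1(i), which also gives $|q-\gamma|\ge\gamma$. Moreover $|q-\gamma|\le2C$.

The difference $q-q'$ is a linear combination of terms $m(x)-m(X)$, with $m$ in layers before $l$. The magnitudes of its coefficients sum to at most $C$. By (7),
$$\tilde{\mathbb E}[G'(q-q')]\ge-C\sum_{l'<l}E_{l'} .$$
Summing over the units and using Lemma 4.1(ii), we obtain
$$\langle\beta^*,z\rangle=\Psi(x,x)-\tilde{\mathbb E}[\Psi(x,X)]\ge\sum_l\lambda^{d-1-l}\Big(\gamma E_l-4wC\xi-wC\sum_{l'<l}E_{l'}\Big).$$

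Since $\lambda\ge2$, the total coefficient of $E_l$ is at least
$$\lambda^{d-1-l}\Big(\gamma-\frac{2wC}\lambda\Big)\ge\frac\gamma2 .$$
The terms in $\xi$ have total magnitude at most $2\lambda^{d-1}\xi\le32R^3\eta$. Every $E_l$ is nonnegative, so (8) gives
$$\langle\beta^*,z\rangle\ge\tfrac14R^{-3}-32R^{-5}\ge\tfrac15R^{-3}.$$

Finally, $\|z\|\le R(R+R^3)\le2R^4$. If $\|\beta'-\beta^*\|\le\eta$, then by (4),
$$\langle\beta',z\rangle\ge\tfrac15R^{-3}-2R^{-4}>\eta\ge\langle\beta,z\rangle.\qquad\square$$

### B.2 Proofs of the Main Results

**Proof of Theorem 5.1.** (i) A dead input has output $0$. A live input has output of magnitude at least $2^{-T}$, by spreadness with $a=\phi_x$. So the test $|\tilde y(x)|<2^{-T-1}$ identifies exactly the dead inputs.

Every error above $2^{-T}$ on a live input causes an update. Conversely, at every update the true error is at least $2^{-T-2}\ge\gamma\ge1/R$. It remains to count updates.

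There are at most $P$ updates of type 1. While $B$ is fixed, there are at most $\dim\omega_x=\mathrm{poly}(P)$ updates of type 2. During this period $\beta^*$ is fixed, because it does not depend on the memory. By Proposition 4.1, every update of type 3 is a cut for the ball of radius $\eta$ about $\beta^*$. By (F3), there are polynomially many such updates.

Each round takes polynomial time, by Lemma 3.1, exact linear algebra, (F2) and (F3).

(ii) Run the learner on independent examples. Stop when its predictor survives $\lceil\varepsilon^{-1}\ln((Q+1)/\delta)\rceil$ consecutive examples without an update, where $Q$ bounds the number of updates. There are at most $Q+1$ predictors. One that violates the conclusion survives with conditional probability at most $\delta/(Q+1)$. A union bound proves the claim.

For $d=2$, the gate monomials are $1$ and the activities $A(x,\pi)$. By (3), Lemma 3.2 then holds for the lift $u_x=(1,x\otimes c_x/\|x\|^2)$, including on nonzero dead inputs. Include these inputs in $\mathcal X_B$ and omit the test for dead inputs. The rest of the proof is unchanged. $\square$

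**Proof of Theorem 5.2.** Apply Lemma 2.1 and Theorem 5.1(ii) with $T=\max\{T_0,\lceil\log_2(1/\alpha)\rceil\}$. Genericity does not depend on the input distribution. $\square$

**Proof of Theorem 5.3.** We convert continuous examples into exactly labelled digital examples. The failure probability below is $4\delta$, and rescaling $\delta$ gives the statement.

For a large universal integer $C_0$, put
$$s=C_0\Big(P+d\Big\lceil\log_2\frac P{\sigma\delta\varepsilon\alpha}\Big\rceil\Big),\qquad b=2s,\qquad M=4P(P+b).$$
Take $T_0$ from Lemma 2.1, and set $T=T_0+d$ and $k_0=M+2T+2P$.

*The rounded network is generic.* Condition on the event of Lemma 2.1. The rounded weights are bounded by $2^{T/d}$, and also by $W=2dP/(\sigma\delta)+1$. For $\|a\|_\infty\le2^M$, rounding changes $\langle a,v\rangle$ by at most
$$P2^Md\,2^{T-k}\le2^{-T}.$$
Since $2^{-T_0}-2^{-T}\ge2^{-T}$, the rounded network is $(b,T)$-generic. From now on $\Theta$ denotes this network.

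*Rounding an input rarely changes its gates.* Let $\bar x=\lfloor2^sx\rfloor$. Call $x$ *regular* if $\bar x\in\mathcal X$ and $\bar x$ has the same gates as $x$.

For each unit and each configuration of earlier gates, the pre-activation is a linear form in $x$. There are at most $P2^P$ such forms. If $x$ is farther than $\sqrt{d_{\rm in}}\,2^{-s}$ from the kernel of every nonzero form, induction over the layers shows that the gates agree. The density and moment assumptions give
$$\zeta:=\Pr[x\text{ is not regular}]\le2^{3P+2-s}/\sigma .$$

*One example reveals its local linear function.* We have $\hat y_\Theta(x)=\langle g_x,x\rangle$, where
$$g_x(i)=\sum_\pi A(x,\pi)\,v(i,\pi).$$
The vector $2^{kd}g_x$ is integral, with entries bounded by $2^{b'}$ for $b'=kd+T+P$.

Put $M'=4d_{\rm in}(d_{\rm in}+b')$. A union bound gives
$$\Pr[x\text{ is not }(b',T')\text{-spread}]\le2^{(M'+2)d_{\rm in}+1-T'}/\sigma .$$
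If $x$ is spread, apply Lemma 3.1 with $x$ as the real vector. Take the standard basis vectors, followed by $2^{kd}g_x$, as the integer vectors. The required inner products are the coordinates of $x$ and $2^{kd}\hat y_\Theta(x)$. This recovers $g_x$ exactly. If $x$ is also regular, we obtain the exact label
$$\hat y_\Theta(\bar x)=\langle g_x,\bar x\rangle .$$

*Learning.* Apply Theorem 5.1(ii), with error $\varepsilon/2$, to the law of $\bar x$, replacing values outside $\mathcal X$ by $0$. It needs
$$n=\mathrm{poly}\big(P,s,\log\tfrac1{\sigma\delta}\big)/\varepsilon$$
examples. For large $C_0$,
$$n\zeta\le\delta,\qquad\zeta\le\varepsilon/2,\qquad2^{-s}(1+PW^d)\le\alpha .$$
Choose a polynomially large $T'$ so that all $n$ inputs are spread, except with probability $\delta$. Then all the examples are converted correctly, except with probability $2\delta$. We stop the computation if it exceeds its time bound.

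Let $\bar h$ be the resulting predictor, and return $h(x)=2^{-s}\bar h(\bar x)$. If $x$ is regular and live, then $\bar x$ is live. If moreover $\bar h$ is accurate to $2^{-T}$ at $\bar x$, then
$$|h(x)-\hat y_\Theta(x)|\le2^{-s}\big(2^{-T}+\|g_x\|_1\big)\le\alpha .$$
The remaining live inputs have probability at most $\zeta+\varepsilon/2\le\varepsilon$. $\square$

**Proof of Corollary 5.1.** (i) The weights are $\sigma$-smooth with $\sigma=1/P$. Fix $x\ne0$. Given a nonzero input to a layer, its gates are independent fair bits. Thus $x$ is dead with probability at most $(d-1)2^{-w}$. By Markov's inequality, the nonzero dead inputs have mass at most $d2^{-w}/\delta$, except with probability $\delta$. The prediction at $0$ is correct. Now apply Theorem 5.2.

Standard Gaussian inputs satisfy the assumptions of Theorem 5.3 with $\sigma=1/P$. With rounded weights, the pre-activations of a layer are still conditionally independent and symmetric. Given a nonzero input to the layer, each is zero with probability at most $P2^{-k}$, as is seen by conditioning on all its weights but one. The layer is therefore off with probability at most $2^{-w}(1+P2^{-k})^w$. For $k\ge k_0$, this is at most $2^{-w}d/(d-1)$. The same argument applies.

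(ii) Move the weights along the segment from the unperturbed to the perturbed network, parametrised by $[0,1]$. Every pre-activation, and the output, is continuous and piecewise polynomial along this segment. Its path expansion bounds its derivative by
$$P2^bd\rho(W+1)^{d-1}\le\alpha/2 .$$
So the output stays within $\alpha/2$ of $f$. The copying units start with pre-activation $1$ and remain on, so every input is live. The weights are $\rho$-smooth. Apply Theorem 5.2 with accuracy $\alpha/2$. $\square$

**Proof of Proposition 5.1.** Let $x\in\{\pm1\}^{d_{\rm in}}$ with $x(1)=1$. Suppose the target accepts $x$ exactly when $\langle a_j,x\rangle\le0$ for all $j<w$. We may take the $a_j$ to be integer vectors of polynomial bit length.

Build a network of depth three as follows.

- First-layer unit $j<w$ has pre-activation $\langle a_j,x\rangle-x(1)/2$, and unit $w$ has pre-activation $x(1)$.
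- Every second-layer unit has weight $1/4$ from unit $w$ and weight $-1$ from all other units.
- All output weights are $1$.

Perturb every weight independently and uniformly by at most $1/(100d_{\rm in})$. The weights are $\sigma$-smooth, with $\log(1/\sigma)$ polynomial.

If $x$ is rejected, some unit $j<w$ has output at least $0.49$. Every second-layer pre-activation is then at most $0.26\cdot1.01-0.99\cdot0.49<0$, so the label is $0$.

If $x$ is accepted, only unit $w$ is on in the first layer. The label exceeds $1/5$. It depends only on $x$, the weights into unit $w$, and the weights of later layers. The law of these weights does not involve the $a_j$.

A reduction can sample these weights itself and convert accept/reject examples into network examples, to any polynomial precision. A predictor accurate to $\alpha=1/20$ on all but an $\varepsilon$ fraction of inputs, thresholded at $1/10$, then learns the intersection with error at most $\varepsilon$. $\square$
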